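# SUM THEOREMS FOR MONOTONE OPERATORS ON SOME NON-NORMABLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simons proved that two maximal monotone operators on a reflexive Banach space have a maximal monotone sum if they satisfy his χ constraint qualification. We give two extensions to locally convex spaces, each of which contains his theorem. The first holds in every reflexive Fréchet space under any one of three side conditions, all automatic in Banach spaces. One of these, local boundedness, is the best possible condition that confines the common Fitzpatrick domain to a closed convex set. The second extension needs no side condition, and holds in every space that carries a suitable tree of reflexive norms. Assuming Jensen's principle ♦, we construct such a space that is complete, reflexive and not normable.

## INTRODUCTION

The aim of this paper is to find out how much of the sum theorem for maximal monotone operators survives when the space has no norm.

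Let $E$ be a real Hausdorff locally convex space, give $E^*$ the Mackey topology $\mu(E^*,E)$, and put $Z:=E\times E^*$. For $z=(x,x^*)$ and $w=(y,y^*)$, let
$$c(z):=\langle x,x^*\rangle,\qquad \lfloor z,w\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
The second formula identifies $Z$ with its dual. An operator $S\colon E\to2^{E^*}$, with graph $G(S)$ and domain $D(S)$, is *monotone* if $c\ge0$ on $G(S)-G(S)$. It is *maximal monotone* if, in addition, every $z$ with $c\ge0$ on $z-G(S)$ belongs to $G(S)$. Its Fitzpatrick function [7] is
$$\varphi_S(z):=\sup_{s\in G(S)}\big[\lfloor z,s\rfloor-c(s)\big]=c(z)-\inf_{s\in G(S)}c(z-s).$$
We write $\Delta_S$ and $\Delta_S^*$ for the projections of $\operatorname{dom}\varphi_S$ on $E$ and $E^*$. For $S=S_i$ we abbreviate to $\varphi_i,\Delta_i,\Delta_i^*$. Finally, $\operatorname{cone}A:=\bigcup_{\lambda>0}\lambda A$, and $A$ is *absorbing* if this is the whole space.

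Suppose that $E$ is a reflexive Banach space and $S_1,S_2$ are maximal monotone. Rockafellar [13] showed that $S_1+S_2$ is maximal monotone if $D(S_1)$ meets the interior of $D(S_2)$. Simons ([16], Theorem 26) reached the same conclusion from the χ constraint qualification, which by Lemma 3 amounts to
$$\operatorname{cone}(\Delta_1-\Delta_2)\text{ is a closed subspace of }E.\tag{0.1}$$
Closedness-type qualifications in reflexive Banach spaces were given in [3]. Voisei–Zălinescu [20] and Marques Alves–Svaiter [10] obtained sum theorems in nonreflexive Banach spaces for operators of type (NI). Yang [21] recently showed that some restriction is needed in nonreflexive spaces (see also Boţ [2]). In locally convex spaces, the closest work that we know is that of Voisei, on properties of the summands that bear on the sum problem under interiority conditions [18], and on normal cones [19].

Our first extension is Theorem 7. It says that if $E$ is a reflexive Fréchet space, then (0.1) makes the sum maximal monotone as soon as one of the following holds:
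$$\operatorname{cone}\big((\Delta_1\cap\Delta_2)-K\big)\text{ is a closed subspace for some bounded }K\subset E;\tag{0.2}$$
$$\Delta_1^*+\Delta_2^*+B\text{ is absorbing for some bounded }B\subset E^*;\tag{0.3}$$
$$\Delta_1\cap\Delta_2\text{ is locally bounded.}\tag{0.4}$$
A convex set is *locally bounded* if one of its points has a bounded relative neighborhood. By homothety, all of its points then have one. In a Banach space, (0.1) implies all three conditions. In general, (0.2) holds if $\Delta_1\cap\Delta_2$ has an interior point relative to its closed affine hull, (0.3) holds if one operator is surjective, and (0.4) holds under (0.1) if one operator has bounded domain. All three cases come from one result, Theorem 6.

Corollary 10 shows that (0.4) is sharp. For a nonempty closed convex subset $C$ of a reflexive Fréchet space, (0.1) suffices for all pairs with $\Delta_1\cap\Delta_2\subset C$ exactly when $C$ is locally bounded.

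One might therefore expect that (0.1) alone can suffice only in normable spaces. Our second extension, Theorem 13, shows that it suffices whenever $E$ carries a *tree of norms*, that is, a system of reflexive norms on subspaces which are only required to agree along the branches of a tree with countable antichains. Under ♦, Theorem 15 gives a complete, reflexive, non-normable space of this kind. On that space, Simons's theorem holds with no additional hypothesis on the operators.

We use ♦ only in the last section, and we do not know whether Theorem 15 can be proved without an extra axiom. The other sections use convex duality, the Baire property of K-analytic sets, Ramsey's theorem and a separable reduction.

## A MULTIPLIER LEMMA

A Hausdorff space is *K-analytic* if it is covered by the values of an upper semicontinuous compact-valued map on $\mathbb N^{\mathbb N}$. We use the following standard facts (see [14] and [8]).

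- K-analyticity passes to closed subsets, finite products, countable unions and continuous Hausdorff images.
- A K-analytic subset of a Hausdorff space is obtained from closed sets by the Souslin operation. Hence its preimage under any continuous map has the Baire property.
- (Pettis) If a nonmeager subset $A$ of a Fréchet space has the Baire property, then $A-A$ is a neighborhood of $0$.

A locally convex space is *ultrabornological* if it is an inductive limit of Banach spaces. This class contains Fréchet spaces and the strong duals of reflexive Fréchet spaces, and it is closed under finite products ([11], Chapters 24 and 25).

**Definition 1.** A convex subset $A$ of a locally convex space is *full* if $\operatorname{cone}A$ is a closed subspace that is ultrabornological in the relative topology.

The continuity argument in the next proof is that of Schwartz's Borel graph theorem [15].

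**Lemma 2.** *Let $X$ be a Hausdorff locally convex space, and let $\Lambda\subset X\times\mathbb R$ be convex and K-analytic in the weak topology. Suppose that the projection of $\Lambda$ on $X$ is full, and that $r\ge0$ whenever $(0,r)\in\Lambda$. Then there is $x^*\in X^*$ with $\langle x,x^*\rangle\le r$ for all $(x,r)\in\Lambda$.*

*Proof.* Let $W$ be the cone generated by the projection. For $x\in W$, put
$$\rho(x):=\inf\{r:(x,r)\in\operatorname{cone}\Lambda\}.$$
If $(x,r)$ and $(-x,r')$ lie in $\operatorname{cone}\Lambda$, then $r+r'\ge0$. So $\rho$ is real-valued and sublinear, and there is a linear functional $\ell\le\rho$ on $W$.

Fix $(0,r_0)\in\Lambda$, and let
$$A:=\{x:(x,r)\in\Lambda\text{ for some }r\le r_0+1\}.$$
This set is convex and weakly K-analytic. Taking convex combinations with $(0,r_0)$ shows that it is absorbing in $W$. Let $L$ be a continuous linear map from a Banach space into $W$. Then $L^{-1}(A\cap-A)$ is absolutely convex and absorbing, and it has the Baire property. By the theorems of Baire and Pettis, it is a neighborhood of $0$. Since $\ell\le r_0+1$ on $A$, the functional $\ell\circ L$ is continuous. As $W$ is ultrabornological, $\ell$ is continuous, and we extend it to $X$ by the Hahn–Banach theorem. □

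## THE FUNCTION $\varphi_S$

Let $S$ be maximal monotone. From the definitions, $\varphi_S$ is convex and weakly lower semicontinuous, and $\varphi_S\ge c$, with equality exactly on $G(S)$. Translating $G(S)$ translates $\operatorname{dom}\varphi_S$ by the same vector.

For a Banach space, the function used in [16] is
$$\chi_S(x)=\sup_{(y,y^*,r)\in H}\frac{\langle x,y^*\rangle-r}{1+\|y\|},\qquad H:=\operatorname{co}\{(s,s^*,\langle s,s^*\rangle):(s,s^*)\in G(S)\}.$$
The χ constraint qualification asks for a point $w$ and a closed subspace $F$ such that $D(S_1)\cup D(S_2)\subset w+F$ and
$$\operatorname{cone}\big[(w+F)\cap\operatorname{dom}\chi_{S_1}-(w+F)\cap\operatorname{dom}\chi_{S_2}\big]=F.$$
The next lemma is known for Banach spaces; see [1] for (a).

**Lemma 3.** *Let $S,S_1,S_2$ be maximal monotone.*

(a) $\operatorname{co}D(S)\subset\Delta_S\subset\overline{\operatorname{co}}\,D(S)$.

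(b) *If $E$ is a Banach space, then $\Delta_S=\operatorname{dom}\chi_S$, and the χ constraint qualification is equivalent to* (0.1).

*Proof.* (a) The first inclusion is clear. Suppose that $(x,x^*)\in\operatorname{dom}\varphi_S$ and $x\notin\overline{\operatorname{co}}\,D(S)$. Choose $y^*$ with $\langle x-s,y^*\rangle\ge1$ for all $s\in D(S)$. If $\lambda\ge\varphi_S(x,x^*)-\langle x,x^*\rangle$, then $c\ge0$ on $(x,x^*+\lambda y^*)-G(S)$. Hence $x\in D(S)$, a contradiction.

(b) For $n\ge1$, the inequality $\chi_S(x)\le n$ means that
$$\sup_{(y,y^*,r)\in H}\ \min_{\|x^*\|\le n}\big[\langle x,y^*\rangle+\langle y,x^*\rangle-r\big]\le n.$$
The bracket is affine in each variable and weak\* continuous on the weak\* compact ball. So the minimax theorem turns this into $\min_{\|x^*\|\le n}\varphi_S(x,x^*)\le n$, which gives the first assertion.

Under the χ constraint qualification, (a) gives $\Delta_i\subset w+F$, and (0.1) follows. Conversely, under (0.1), take $F:=\operatorname{cone}(\Delta_1-\Delta_2)$ and any $w\in\Delta_1\cap\Delta_2$. □

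## A TRANSVERSALITY CONDITION

In this section, $Z$ is K-analytic in its weak topology, and $S_1,S_2$ are maximal monotone. Put
$$h(x,x^*):=\inf\{\varphi_1(x,x_1^*)+\varphi_2(x,x_2^*):x_1^*+x_2^*=x^*\},\qquad\Gamma:=\operatorname{dom}h.$$
Then $h\ge c$. Applying convex duality to $h$ is the method of Penot [12] and Simons–Zălinescu [17]. Each set $\Lambda$ in this section is a continuous affine image of a weakly closed epigraph, and so is weakly K-analytic.

**Lemma 4.** *Let $\Delta_1-\Delta_2$ be full. Suppose that $z\in Z$, $\beta\in\mathbb R$, and $\lfloor u,z\rfloor-h(u)\le\beta$ for all $u\in Z$. Then $\beta\ge c(z)$. If $\beta=c(z)$, then $z\in G(S_1+S_2)$.*

*Proof.* Write $z=(y,y^*)$. Apply Lemma 2 to the set $\Lambda$ of all $(x_1-x_2,r)\in E\times\mathbb R$ such that, for some $x_1^*,x_2^*$,
$$r\ge\varphi_1(x_1,x_1^*)+\varphi_2(x_2,x_2^*)-\langle x_1,y^*\rangle-\langle y,x_1^*+x_2^*\rangle+\beta .$$
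Let $v^*$ be the resulting functional. Taking the supremum over $(x_i,x_i^*)\in G(S_i)$, where $\varphi_i=c$, we obtain
$$\varphi_1(y,y^*+v^*)+\varphi_2(y,-v^*)\le\beta .$$
The left side is at least $c(z)$. Equality forces $y^*+v^*\in S_1y$ and $-v^*\in S_2y$. □

A *disc* is a nonempty closed absolutely convex set; it need not be bounded or absorbing. For a disc $V\subset E$ with polar $V^\circ$, let
$$N_V:=\operatorname{lin}V\times\operatorname{lin}V^\circ .$$
If $V$ is the unit ball of a Banach space, then $N_V=Z$.

**Lemma 5.** *For every disc $V$ and every $(y,y^*)\in Z$, there is a disc $V'$ with $N_{V'}=N_V+\mathbb R(y,0)+\mathbb R(0,y^*)$.*

*Proof.* The space $\operatorname{lin}V^\circ$ consists of the functionals that are bounded on $V$. So replacing $V$ by the disc $V+[-1,1]y$ adds $\mathbb Ry$ to the first factor and leaves the second unchanged. By the bipolar theorem, we can then do the same with the roles of $E$ and $E^*$ exchanged. □

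**Theorem 6.** *Let $Z$ be weakly K-analytic and $S_1,S_2$ be maximal monotone. Suppose that $\Delta_1-\Delta_2$ is full in $E$, and that $\Gamma-z_0+N_V$ is full in $Z$ for some $z_0\in Z$ and some disc $V$. Then $S_1+S_2$ is maximal monotone.*

*Proof.* Let $c\ge0$ on $(y,y^*)-G(S_1+S_2)$. Replacing the operators by $S_1(\cdot+y)-y^*$ and $S_2(\cdot+y)$ preserves the hypotheses. So we may assume that
$$c\ge0\text{ on }G(S_1+S_2),\tag{6.1}$$
and we must show that $0\in G(S_1+S_2)$. By Lemma 4, it is enough to prove that $h(w)\ge0$ for every $w\in Z$.

Fix $w$, and let $W:=\operatorname{cone}(\Gamma-z_0+N_V)$. Since $0\in\Gamma-z_0+N_V$, we have $N_V\subset W$. Two applications of Lemma 5 give a disc $V'$ such that $N_{V'}$ contains $z_0$ and $w$ and is the sum of $N_V$ and a finite-dimensional space. Then
$$\operatorname{cone}(\Gamma+N_{V'})=W+N_{V'},$$
which is closed and isomorphic to some $W\times\mathbb R^n$. Thus $\Gamma+N_{V'}$ is full.

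Let $p$ and $p^\circ$ be the gauges of $V'$ and its polar, with values in $[0,\infty]$. Each is the support function of the other disc. Put
$$g(x,x^*):=\tfrac12p(x)^2+\tfrac12p^\circ(x^*)^2 .$$
Then $g$ is convex and weakly lower semicontinuous, and $\operatorname{dom}g=N_{V'}$. On $N_{V'}$ we have $|\langle x,x^*\rangle|\le p(x)p^\circ(x^*)$, so $g\ge|c|$. The conjugate of $\frac12p^2$ at $x^*$ is $\sup_{r>0}[rp^\circ(x^*)-r^2/2]=\frac12p^\circ(x^*)^2$, and symmetrically. Hence
$$g(m)=\sup_v\big[\lfloor v,m\rfloor-g(v)\big]\qquad(m\in Z).\tag{6.2}$$

Let $\Lambda$ consist of all $\big((x,x_1^*+x_2^*)+v,\ r\big)\in Z\times\mathbb R$ with
$$r\ge\varphi_1(x,x_1^*)+\varphi_2(x,x_2^*)+g(v).$$
Its projection is $\Gamma+N_{V'}$. If its first coordinate is $0$, then $r\ge c(v)+g(v)\ge0$. Lemma 2 gives $m\in Z$ with $\lfloor u+v,m\rfloor\le h(u)+g(v)$ for all $u,v$. Since $\Gamma\ne\emptyset$, (6.2) shows that $g(m)<\infty$ and
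$$\lfloor u,m\rfloor-h(u)\le-g(m)\qquad(u\in Z).\tag{6.3}$$
By Lemma 4, $-g(m)\ge c(m)$. The reverse inequality always holds, so the same lemma gives $m\in G(S_1+S_2)$. Now (6.1) forces $g(m)=0$. Since $w\in N_{V'}$, it follows that $\lfloor w,m\rfloor=0$. Taking $u=w$ in (6.3) gives $h(w)\ge0$. □

## MAXIMAL MONOTONE OPERATORS ON REFLEXIVE FRÉCHET SPACES

**Theorem 7.** *Let $E$ be a reflexive Fréchet space. Let $S_1,S_2$ be maximal monotone and satisfy* (0.1) *and at least one of* (0.2), (0.3), (0.4). *Then $S_1+S_2$ is maximal monotone.*

*Proof.* Let $(U_n)$ be a decreasing base of disc neighborhoods of $0$. Then $E^*=\bigcup U_n^\circ$ is weak\* σ-compact. The weakly compact sets $K_\alpha:=\bigcap_n\alpha_nU_n$, for $\alpha\in\mathbb N^{\mathbb N}$, cover $E$. If $\alpha^j\to\alpha$ and $x_j\in K_{\alpha^j}$, then $(x_j)$ is bounded and has a weak cluster point in $K_\alpha$. Hence $\alpha\mapsto K_\alpha$ is upper semicontinuous, and $Z$ is weakly K-analytic.

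The space $F:=\operatorname{cone}(\Delta_1-\Delta_2)$ is Fréchet, so $\Delta_1-\Delta_2$ is full. It remains to find $z_0$ and $V$ for Theorem 6. The projection of $\Gamma$ on $E$ is $\Delta:=\Delta_1\cap\Delta_2$. Call its other projection $\Gamma^*$.

*Assume* (0.2). Put $Y:=\operatorname{cone}(\Delta-K)$, fix $k\in K$, and let $V$ be the closed absolutely convex hull of $K-K$. Then $V$ is a bounded subset of $Y$, so $\operatorname{lin}V^\circ=E^*$, and
$$\Delta-K\subset\Delta-k+\operatorname{lin}V\subset Y.$$
Therefore $\operatorname{cone}(\Gamma-(k,0)+N_V)=Y\times E^*$, which is closed and ultrabornological.

In the other two cases we find a disc neighborhood $U$ of $0$ such that
$$\Gamma^*+\operatorname{lin}U^\circ\text{ is absorbing.}\tag{7.1}$$
This suffices, because $\Gamma+N_U$ is then absorbing in the ultrabornological space $Z$.

*Assume* (0.3). Let $\Delta_{i,n}$ be the projection on $E$ of $\operatorname{dom}\varphi_i\cap(E\times\operatorname{lin}U_n^\circ)$, and put $F_n:=\operatorname{cone}(\Delta_{1,n}-\Delta_{2,n})$. These sets are weakly K-analytic convex cones that increase to $F$. For large $n$, the sets $F_n\cap-F_n$ are subspaces with the Baire property, and their union is $F$. By the theorems of Baire and Pettis, $F_n=F$ for all large $n$. Fix such an $n$ with $B\subset U_n^\circ$, and put $U:=U_n$.

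Given $a^*\in E^*$, write $\lambda a^*=x_1^*+x_2^*+b^*$, with $\lambda>0$, $b^*\in B$ and $(x_i,x_i^*)\in\operatorname{dom}\varphi_i$. Then write $x_2-x_1=\mu(y_1-y_2)$, with $\mu>0$, $(y_i,y_i^*)\in\operatorname{dom}\varphi_i$ and $y_i^*\in\operatorname{lin}U^\circ$. Since $x_1+\mu y_1=x_2+\mu y_2$, convexity gives
$$\frac{x_1^*+x_2^*+\mu(y_1^*+y_2^*)}{1+\mu}\in\Gamma^*.$$
So $\lambda a^*/(1+\mu)\in\Gamma^*+\operatorname{lin}U^\circ$, which proves (7.1).

*Assume* (0.4). Choose $(x_0,x_i^*)\in\operatorname{dom}\varphi_i$, for $i=1,2$, and a disc neighborhood $U$ such that $\Delta\cap(x_0+U)$ is bounded. Let $p$ be the gauge of $U$, and let $a^*\in E^*$. By convexity there is $M\ge0$ with
$$\langle x-x_0,a^*\rangle\le M+Mp(x-x_0)\qquad(x\in\Delta).$$
So Lemma 2 applies, with $X=E\times E$, to the weakly K-analytic set of all $(x_1-x_2,\ x_1-x_0-v,\ r)$ such that
$$x_i\in\Delta_i,\qquad v\in E,\qquad r\ge M+Mp(v)-\langle x_1-x_0,a^*\rangle .$$
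Let $(y^*,u^*)$ be the resulting functional. Varying $v$, $x_1$ and $x_2$ separately, we see that $u^*\in\operatorname{lin}U^\circ$, and that
$$y_1^*:=a^*+y^*+u^*,\qquad y_2^*:=-y^*$$
are bounded above on $\Delta_1$ and $\Delta_2$ respectively. Hence
$$\varphi_i(x_0,x_i^*+y_i^*)\le\varphi_i(x_0,x_i^*)+\sup_{D(S_i)}y_i^*<\infty ,$$
and so $x_1^*+x_2^*+a^*+u^*\in\Gamma^*$. Since $a^*$ was arbitrary, $\Gamma^*+\operatorname{lin}U^\circ=E^*$. □

By Lemma 3(b), the Banach space case of Theorem 7 is [16], Theorem 26.

## THE SHARPNESS OF LOCAL BOUNDEDNESS

For $y$ in a convex set $Q$, let $\mathcal N_Q(y)$ be the cone of continuous functionals that attain their maximum over $Q$ at $y$.

**Lemma 8.** *Let $E$ be metrizable, and let $C\ni0$ be a closed convex set that is not locally bounded. Then there are a closed convex set $Q$, with $0\in Q\subset C$, and functionals $g_1,g_2,\ldots\in E^*$ such that:*

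(a) *$g_m\ge-1$ on $Q$ for every $m$;*

(b) *for every $x^*\in E^*$, there are $n$ and a sequence $(y_j)$ in $Q$ on which $x^*$ is bounded and $g_n(y_j)\to\infty$;*

(c) *for every $x\notin Q$, there are $y\in Q$ and $u^*\in\mathcal N_Q(y)$ with $\langle x-y,u^*\rangle>0$.*

*Proof.* Unbounded sets are weakly unbounded. So we can choose inductively a decreasing base $(U_n)$ of disc neighborhoods, functionals $g_n$, and points $x_{n,j}\in C\cap U_n$ such that
$$\lim_jg_n(x_{n,j})=\infty,\qquad|g_n|\le1\text{ on }U_{n+1}.$$
After passing to diagonal subsequences, $\lim_jg_m(x_{n,j})$ exists in $[-\infty,\infty]$ whenever $n<m$. By Ramsey's theorem, there are $n_1<n_2<\cdots$ such that this limit is $-\infty$ either for no pair of these indices or for all pairs. In the first case, retain $g_{n_k}$ and $(x_{n_k,j})_j$. In the second, retain $-g_{n_{2k}}$ and $(x_{n_{2k-1},j})_j$. Renumber the retained objects by $k$.

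In both cases, we still have $x_{n,j}\in U_n$ and $\lim_jg_n(x_{n,j})=\infty$. In addition, each $g_m$ is now bounded below on the set of all the $x_{n,j}$. Multiplying by positive constants and passing to subsequences, we arrange that
$$g_m(x_{n,j})\ge-1,\qquad g_n(x_{n,j})\ge(n+j)^2.$$

Let $C':=\{x\in C:g_m(x)\ge-1\text{ for all }m\}$. Let $P\subset C'$ consist of $0$ and the points $y_{n,j}:=x_{n,j}/(n+j)$. If $u^*\le b$ on $C'$, then $\langle y_{n,j},u^*\rangle\le b/(n+j)$, so $u^*$ attains its supremum on $P$. Define
$$Q:=\{x:\langle x,u^*\rangle\le\max\nolimits_Pu^*\text{ for every }u^*\text{ that is bounded above on }C'\}.$$
Then $P\subset Q$, and $Q\subset C'$ by separation. This gives (a), and (c) is built into the definition. For (b), choose $n$ such that $x^*$ is bounded on $U_n$, and use $(y_{n,j})_j$. □

The next construction combines two earlier ideas. Convex functions on Fréchet spaces with no subgradients were found by Brøndsted and Rockafellar [4]. Two branches that approach a missing limit, followed by a rank-one perturbation, are the mechanism of Yang's example on $c_0$ [21].

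**Theorem 9.** *Let $E$ be metrizable, and let $C$ be a nonempty closed convex set that is not locally bounded. Then there are a maximal monotone $S$ with $D(S)\subset C$, and a continuous monotone linear map $L\colon E\to E^*$ of rank one, such that $S+L$ is not maximal monotone.*

*Proof.* A translation changes $L$ only by a constant, so we may suppose that $\pm4e\in C$ for some $e\ne0$. Choose $e^*$ with $\langle e,e^*\rangle=1$, and put $E_0:=\ker e^*$ and $C_0:=\{x\in E_0:2x\in C\}$. Then $[-2,2]e+C_0\subset C$. Also, $\frac14(x-\langle x,e^*\rangle e)\in C_0$ whenever $x\in C$ and $|\langle x,e^*\rangle|\le4$. So $C_0$ is not locally bounded, and we apply Lemma 8 to it in $E_0$.

For $k\ge0$, put
$$f_k:=\sum_{m=1}^k4^{-m}\exp(-1-g_m),\qquad M_k:=\{(y,f_k'(y)+u^*):y\in Q,\ u^*\in\mathcal N_Q(y)\}.$$
Each $M_k$ is monotone. For $k<l$ we have $0\le f_l-f_k\le4^{-k}$ on $Q$. Adding the two subgradient inequalities therefore gives
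$$c(a-b)\ge-4^{-k}\qquad(a\in M_k,\ b\in M_l).\tag{9.1}$$

We claim that for each $w=(x,x^*)\in E_0\times E_0^*$, there is $\delta>0$ such that
$$\inf_{a\in M_k}c(w-a)\le-\delta\quad\text{for all large }k.\tag{9.2}$$
If $x\notin Q$, the infimum is $-\infty$ for every $k$, by Lemma 8(c). If $x\in Q$, take $n$ and $(y_j)$ from Lemma 8(b), and put
$$t_j:=1/g_n(y_j-x),\qquad v_j:=x+t_j(y_j-x).$$
Then $t_j\to0$, and for large $j$ we have $0<t_j\le\frac12$ and $v_j\in Q$. For $k\ge n$, the $n$th term of $\langle v_j-x,f_k'(v_j)\rangle$ equals
$$-4^{-n}\exp(-2-g_n(x))=:-2\delta.$$
For any other $m$, put $\beta:=1+g_m(x)\ge0$. Then $-g_m(v_j-x)\le t_j\beta$ and $1+g_m(v_j)\ge\beta/2$. So the $m$th term is at most $4^{-m}t_j\beta\exp(-\beta/2)\le4^{-m}t_j$. Consequently
$$\langle v_j-x,f_k'(v_j)-x^*\rangle\le-2\delta+t_j+t_j|\langle y_j-x,x^*\rangle|,$$
and (9.2) follows on taking $j$ large.

Identify $Z$ with $\mathbb R^2\times(E_0\times E_0^*)$, so that $c(s,\tau,w)=s\tau+c(w)$. Let $M$ consist of the points
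$$\big(\pm(1+2^{-k}),\ \pm4\cdot2^{-k},\ a\big)\quad(k\ge0,\ a\in M_k),\qquad(\pm2,\pm\tau,a)\quad(\tau\ge4,\ a\in M_0),$$
with matching signs. Give the points of the second kind the index $k=0$. Consider two points with indices $k\le l$. If $k=l$, the contribution of $\mathbb R^2$ to $c$ of their difference is nonnegative. If $k<l$, it is at least $4(2^{-k}-2^{-l})^2\ge4^{-k}$. By (9.1), $M$ is monotone. Let $S$ be a maximal monotone extension of $M$.

Let $(s,\tau,w)\in G(S)$. Comparison with the points of the second kind shows that $|s|\le2$ and that the first coordinate of $w$ lies in $Q$. Hence $D(S)\subset C$. Comparing with the points of the first kind, using (9.2), and letting $k\to\infty$, we get
$$(s-1)\tau\ge\delta,\qquad(s+1)\tau\ge\delta.$$
Thus $|s|>1$. Finally, $(\pm2,\pm4,0)\in M$. Averaging the two resulting inequalities gives $s\tau+c(w)\ge-8$.

Put $Lx:=8\langle x,e^*\rangle e^*$. At each point of $G(S+L)$ we have $c\ge8s^2-8>0$, whereas $0\notin D(S)$. So $S+L$ is not maximal monotone. □

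**Corollary 10.** *Let $C$ be a nonempty closed convex subset of a reflexive Fréchet space. Then $C$ is locally bounded if and only if $S_1+S_2$ is maximal monotone for all maximal monotone $S_1,S_2$ that satisfy* (0.1) *and $\Delta_1\cap\Delta_2\subset C$.*

*Proof.* One direction is Theorem 7. For the other, use Theorem 9. The map $L$ is maximal monotone, $\Delta_L=E$, and $\Delta_S\subset C$ by Lemma 3(a). □

## TREES OF NORMS

We now turn to spaces in which (0.1) alone is enough. A *tree* is a partially ordered set in which the predecessors of each node are well ordered. Their order type is the *level* of the node.

**Definition 11.** Let $\mathcal T$ be a tree of height $\omega_1$ in which every antichain is countable and every node has extensions at all higher levels. A *tree of norms* on $E$ assigns to each $t\in\mathcal T$ subspaces $E_t\subset E$ and $E_t^*\subset E^*$, with norms $\|\cdot\|_t$, such that:

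(a) $E_t$ is a reflexive Banach space, and the pairing identifies $E_t^*$ isometrically with its dual;

(b) if $s\le t$, then $E_s\subset E_t$ and $E_s^*\subset E_t^*$, both isometrically;

(c) each $z\in Z$ belongs to $Z_t:=E_t\times E_t^*$ for all $t$ of sufficiently high level.

Every reflexive Banach space has a tree of norms, with $\mathcal T=\omega_1$ and $E_t=E$.

We use maximum norms on products, and put $\|z\|_t=\infty$ for $z\notin Z_t$. By (b) and (c), every element of $Z$ acts continuously on $Z_t$. So the inclusion of $Z_t$ in $Z$ is weakly continuous.

The following is a closing-off argument of the kind used in separable reductions (compare [5]). Countability of antichains lets one set serve for all the norms at once.

**Lemma 12.** *Let $E$ carry a tree of norms, let $z_0\in Z$, and let $\mathcal R$ be a countable family of subsets of $Z\times Z^3$. Then there are countable rational subspaces $A_1\subset E$ and $A_2\subset E^*$ such that $A:=A_1\times A_2$ contains $z_0$ and has the following property. Let $R\in\mathcal R$, $a\in A$, $n\ge1$ be an integer, and $t\in\mathcal T$. If some $b\in Z^3$ satisfies*
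$$(a,b)\in R\quad\text{and}\quad\|b\|_t<n,\tag{12.1}$$
*then so does some $b\in A^3$.*

*Proof.* Fix $R$, $n$ and $a\in Z$, and consider the set of nodes $t$ for which (12.1) can be solved. Its minimal elements form an antichain, so there are countably many. Choose a solution for each of them. Every node in the set lies above a minimal one, and by Definition 11(b) the chosen solution works for that node too. Now start from $z_0$, and close under these countably many choices, the coordinate projections, and rational linear combinations. □

**Theorem 13.** *Let $E$ carry a tree of norms, and let $S_1,S_2$ be maximal monotone and satisfy* (0.1). *Then $S_1+S_2$ is maximal monotone.*

*Proof.* Let $c\ge0$ on $z_0-G(S_1+S_2)$, and put $F:=\operatorname{cone}(\Delta_1-\Delta_2)$. Write $a=(x,x^*)$ and $b=(b_1,b_2,b_3)$, with $b_i=(x_i,x_i^*)$. Apply Lemma 12 to the following relations, where $\rho$ is rational, $i\in\{1,2\}$, and $k,l,n$ are positive integers:
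$$\lfloor a,b_1\rfloor>\rho;\tag{13.1}$$
$$b_1\in G(S_i)\quad\text{and}\quad c(a-b_1)<\rho;\tag{13.2}$$
$$\varphi_1(b_1)\le n,\quad\varphi_2(b_2)\le n,\quad b_3=\big(k[x-l(x_1-x_2)],\,0\big).\tag{13.3}$$
Since $A$ is countable, we can fix $t$ with $A\subset Z_t$. Let $X$ and $Y$ be the closures of $A_1$ in $E_t$ and of $A_2$ in $E_t^*$. Then $X$ is a reflexive Banach space.

*The dual of $X$ is $Y$.* Let $x\in A_1$, and let $\rho<\|x\|_t$ be rational. Some $y^*\in E_t^*$ has $\|y^*\|_t<1$ and $\langle x,y^*\rangle>\rho$. By (13.1), there is such a $y^*$ in $A_2$. So $Y$ norms $X$, and in the same way $X$ norms $Y$. Thus $Y$ is a closed subspace of the dual of $X$ that separates the points of $X$. By reflexivity, it is the whole dual.

Define $S_i'\colon X\to2^Y$ by $G(S_i'):=G(S_i)\cap(X\times Y)$.

*Each $S_i'$ is maximal monotone.* Let $z\in(X\times Y)\setminus G(S_i)$. Choose $w\in G(S_i)$ and a rational $\varepsilon>0$ with $c(z-w)<-3\varepsilon$. Choose $u\ge t$ and $n$ with $\|w\|_u<n$. Since $c$ is uniformly continuous on bounded subsets of $Z_u$, there is $a\in A$ so close to $z$ that
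$$|c(z-v)-c(a-v)|<\varepsilon\quad\text{whenever }\|v\|_u<n.$$
Then $c(a-w)<-2\varepsilon$. By (13.2), used at the node $u$, there is $v\in A\cap G(S_i)$ with $\|v\|_u<n$ and $c(a-v)<-2\varepsilon$. Hence $v\in G(S_i')$ and $c(z-v)<0$, as required.

*The operators $S_1',S_2'$ satisfy* (0.1) *in $X$.* The subspace $F\cap X$ is closed in $X$ and contains $D(S_1')-D(S_2')$. By Lemma 3(a), it contains $\Delta_{S_1'}-\Delta_{S_2'}$.

Conversely, let $y\in F\cap X$. The set $\Delta_1-\Delta_2$ is convex and contains $0$. So $y=l(y_1-y_2)$ for some positive integer $l$ and some $w_i=(y_i,y_i^*)\in\operatorname{dom}\varphi_i$. Choose $u\ge t$ and $n$ with $\|w_i\|_u<n$ and $\varphi_i(w_i)\le n$ for $i=1,2$. The set
$$H:=\{x_1-x_2:\ b_i=(x_i,x_i^*)\in X\times Y,\ \|b_i\|_t\le n,\ \varphi_i(b_i)\le n\ (i=1,2)\}$$
is weakly compact in $X$. Given $k$, take $x\in A_1$ with $\|x-y\|_t<1/k$. Then $(w_1,w_2,(k[x-y],0))$ solves (13.3) for $a=(x,0)$, and its norm at $u$ is less than $n$. So there is such a solution in $A^3$, where the norms at $u$ and $t$ agree. It follows that $y$ is within $(n+1)/k$ of $lH$. Letting $k\to\infty$ gives $y\in lH$.

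Since $\varphi_{S_i'}\le\varphi_i$ on $X\times Y$, we have $H\subset\Delta_{S_1'}-\Delta_{S_2'}$. Therefore
$$\operatorname{cone}(\Delta_{S_1'}-\Delta_{S_2'})=F\cap X.$$

The Banach space case of Theorem 7 now shows that $S_1'+S_2'$ is maximal monotone. Its graph lies in $G(S_1+S_2)$, and $z_0\in X\times Y$. Hence $z_0\in G(S_1'+S_2')\subset G(S_1+S_2)$. □

## A NON-NORMABLE SPACE WITH A TREE OF NORMS

Jensen's principle ♦ asserts that there are sets $W_\delta\subset\delta$, for $\delta<\omega_1$, such that every $W\subset\omega_1$ satisfies $W\cap\delta=W_\delta$ for a stationary set of $\delta$. It holds in Gödel's constructible universe. The next lemma is the known construction of a coherent Souslin tree (see [6], [9]), and we recall the argument.

**Lemma 14.** *Assume ♦. There is a set $\mathcal T$ of functions from countable ordinals to $\mathbb Z$, ordered by extension and closed under restriction to smaller ordinals, such that:*

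(a) *for each $\alpha<\omega_1$, the members with domain $\alpha$ form exactly one equivalence class modulo finite changes;*

(b) *every antichain is countable.*

*Proof.* We build the levels recursively. By (a), they are countable, and each node extends to every higher level already built. We label the nodes by countable ordinals as they appear. At a successor level, take all one-step extensions.

Let $\delta$ be a limit. If $W_\delta$ labels a maximal antichain of the part already built, call that antichain $W$. Otherwise let $W$ consist of the root. Enumerate the finite partial functions from $\delta$ to $\mathbb Z$ as $\sigma_1,\sigma_2,\dots$, and let $s_0$ be the root. Given $s_{n-1}$, extend it to a node $s$ whose domain contains that of $\sigma_n$. Overwrite $s$ by $\sigma_n$, and extend the result to a node above a member of $W$. Then undo the overwriting, and call the new node $s_n$. Let level $\delta$ consist of all finite changes of $\bigcup s_n$. Each of these extends a member of $W$.

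A maximal antichain of the finished tree restricts to a maximal antichain below level $\delta$ for a closed unbounded set of $\delta$. By ♦, one of these restrictions is used as $W$. Every node of level at least $\delta$ then extends a member of $W$, so the antichain equals the countable set $W$. □

**Theorem 15.** *Assume ♦. There is a complete, reflexive, non-normable locally convex space on which any two maximal monotone operators satisfying* (0.1) *have a maximal monotone sum.*

*Proof.* Take $\mathcal T$ from Lemma 14. For $t\in\mathcal T$ and $x\in\mathbb R^{\omega_1}$, put
$$p_t(x)^2:=\sum_{\xi\in\operatorname{dom}t}4^{t(\xi)}x(\xi)^2,\qquad p_t^*(x)^2:=\sum_{\xi\in\operatorname{dom}t}4^{-t(\xi)}x(\xi)^2 .$$
Let $E$ be the space on which all the $p_t$ are finite, topologized by these seminorms. If $\operatorname{dom}s\le\operatorname{dom}t$, Lemma 14(a) shows that $p_s$ is bounded by a multiple of $p_t$. So $E$ is a projective limit of Hilbert spaces, and it is complete.

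We claim that
$$\text{if every }p_t\text{ is bounded on }B\subset\mathbb R^{\omega_1},\text{ then all members of }B\text{ vanish outside one countable set.}\tag{15.1}$$
Suppose not, and let $O_n:=\{t:\sup_Bp_t>n\}$. This set is closed under extension. Every node $s$ has an extension in $O_n$. Indeed, choose $x\in B$ and $\xi\notin\operatorname{dom}s$ with $x(\xi)\ne0$, extend $s$ past $\xi$, and make its value at $\xi$ large.

The minimal elements of all the $O_n$ form a countable set. Take a node $t$ whose level exceeds all their levels. For each $n$, some extension of $t$ lies above a minimal element of $O_n$, and that element must then lie below $t$. So $t\in\bigcap O_n$, which contradicts $\sup_Bp_t<\infty$. This proves (15.1). Using large negative values, we get the same statement for the $p_t^*$.

Let $E_t$ and $E_t^*$ consist of the functions that vanish off $\operatorname{dom}t$ and for which $p_t$, respectively $p_t^*$, is finite. They are mutually dual Hilbert spaces under the pairing $\sum x(\xi)y(\xi)$. By Lemma 14(a), as sets they depend only on the level of $t$. Moreover, $E_t\subset E$, and $E$ induces the norm topology on $E_t$. A functional on $E$ is continuous exactly when it is bounded by a multiple of some $p_t$, so $E^*=\bigcup E_t^*$. Applying (15.1) to singletons gives $E=\bigcup E_t$. We therefore have a tree of norms, and Theorem 13 gives the assertion about sums.

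By (15.1), each bounded subset of $E$ is a bounded subset of some $E_t$. Hence it is relatively weakly compact. It is also not absorbing, so $E$ is not normable.

Finally, let $B\subset E^*$ be weak\* bounded. The uniform boundedness theorem in $E_t$ shows that each $p_t^*$ is bounded on $B$. So $B$ is a bounded subset of some $E_t^*$, and is equicontinuous. Thus $E$ is barrelled as well as semi-reflexive, and so it is reflexive. □

**Remark 16.** The space in Theorem 15 is barrelled, so it carries its Mackey topology. In particular, it is not a Banach space with a weakened topology and the same dual.

Some assumption beyond ZFC is needed for this method. If the tree in Definition 11 has an uncountable branch, the norms along that branch combine to make $E$ a reflexive Banach space with dual $E^*$. Otherwise it is a Souslin tree, and ZFC does not prove that such trees exist (see [6]). We do not know whether another construction gives Theorem 15 in ZFC.
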